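# The Best Complete Market inside an Incomplete One

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incomplete market contains many complete submarkets, that is, $\sigma$-fields all of whose bounded claims can be replicated. Each of them carries a quantile model of portfolio choice. It is shown that one of them is best for all law-invariant agents at once. The setting is a Brownian market with a deterministic interest rate, unconstrained portfolios and nonnegative payoffs, whose stochastic price of risk has a square-integrable maximum and stays away from zero near the horizon. The best submarket is generated by the least endowment with which an optimal goal-reaching agent would have succeeded. Its pricing kernel is the convex-order infimum of all pricing kernels. Confining a logarithmic agent to it costs at most a factor $1+K$ in wealth, where $K$ is the optimal expected log-return, and this bound is sharp. Under moment conditions of ergodic type, the factor for relative risk aversion $\gamma$ and horizon $T\to\infty$ is $T^{\gamma b/(2a+2\gamma b)+o(1)}$, where $a$ and $b$ are the hedgeable and unhedgeable variance rates of optimal log-wealth. The conditions are verified in Heston's model for $\gamma\ge1$.

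**Key Words.** Portfolio choice, quantile function, incomplete market, goal-reaching, weak completeness, convex order, numéraire portfolio, long horizon.

## 1 Introduction

In a complete market, the cheapest payoff with a prescribed law is a decreasing function of the pricing kernel. This observation of Dybvig (1988), developed by Schied (2004), Carlier and Dana (2006) and Jin and Zhou (2008), led He and Zhou (2011) to a general model in which the agent chooses a quantile function subject to one linear budget constraint. Their model also covers an incomplete market if it is *weak complete*, meaning that options on the minimal pricing kernel can be replicated.

Weak completeness is a demanding property. It amounts to the existence of a kernel that dominates all others in the second order; see Kramkov and Sîrbu (2006), Schachermayer, Sîrbu and Taflin (2009), and Mostovyi, Sîrbu and Zariphopoulou (2020). When it fails, the literature prices a law through a minimax problem whose optimal kernel changes with the law (Jouini and Kallal 2001, Bernard and Sturm 2022). The linear budget constraint is then lost, together with the common underlying on which all agents write their claims.

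The quantile model, however, only needs a uniform random variable $Z$ such that every claim $G(Z)$ can be replicated. Nothing obliges us to take $Z$ from the minimal pricing kernel. An incomplete market offers many such variables, and each generates a complete market within the given one. Which should be chosen, and how much is lost by staying inside it?

One might expect different agents to choose differently. We show that they all agree, in a Brownian market without portfolio constraints and under an integrability and nondegeneracy condition on the price of risk. The common choice comes from the goal-reaching model. Wealth has continuous paths, so the optimal success events for different endowments are nested. They are therefore the level sets of one random variable $U$, and all options on $U$ can be replicated. No complete submarket supplies any nonnegative law more cheaply than $\sigma(U)$.

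For the second question, we measure the loss by the factor by which the endowment must be raised to compensate for it. For a logarithmic agent the factor lies between $1$ and $1+K$, where $K$ is the optimal expected log-return. It equals $1$ exactly in weak complete markets, and the upper bound is sharp for every $K$. For agents with constant relative risk aversion, under conditions of ergodic type, the factor grows like a power of the horizon. We find the exponent, which is at most $1/2$.

The closest earlier work is in statistics. Regard the martingale measures as a composite null hypothesis, as Föllmer and Leukert (1999) do. A random variable then generates a complete submarket when it is *pivotal*, that is, has the same law under all of them. Zhang, Ramdas and Wang (2024) study pivotal p-values and e-values for nulls spanned by finitely many laws, and construct optimal ones under additional conditions. He and Cheng (2026) show, for independent samples and finitely many nulls, that pivotality costs nothing in the first-order growth rate. Our null is infinite-dimensional, our pivot gives tests that are most powerful among *all* tests at every level, and we identify the loss below the first order. Nested optimal tests also occur in Huber and Strassen (1973), where they come from a least favourable pair of laws. Here a kernel that is least favourable at all levels exists only in the weak complete case.

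Section 2 describes the market and its complete submarkets. Section 3 constructs the best one. Section 4 bounds its cost over a fixed horizon, Section 5 treats long horizons, and Section 6 concludes.

## 2 A Submarket Formulation

### 2.1 The market

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\mathcal F_T,P)$, with augmented filtration $(\mathcal F_t)_{0\le t\le T}$. The interest rate is deterministic and all amounts are discounted. There are $m$ stocks with progressively measurable excess returns $B(t)\in\mathbb R^m$ and volatility matrix $\sigma(t)\in\mathbb R^{m\times n}$, of any rank. Portfolios are unconstrained. The range $H(t)\subset\mathbb R^n$ of $\sigma(t)^\top$ is the space of hedgeable directions. We write $\mathcal E$ for the stochastic exponential.

**Assumption 1** *There is a progressively measurable $\theta(t)\in H(t)$ with $\sigma(t)\theta(t)=B(t)$ such that $\rho(\cdot):=\mathcal E(-\int\theta^\top dW)$ is a positive martingale.*

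**Assumption 2** *The variable $\Theta:=\sup_{t\le T}|\theta(t)|$ is square-integrable, and $\liminf_{t\uparrow T}|\theta(t)|>0$ a.s.*

Both assumptions are in force throughout. The first excludes arbitrage. The second says that some risk is still rewarded just before the horizon. A condition of this kind is needed for uniqueness, since all fair gambles on a goal are equally good when $\theta\equiv0$.

The minimal pricing kernel is $\rho:=\rho(T)$. Put $dQ:=\rho\,dP$ and $W^Q:=W+\int\theta\,dt$. A portfolio $\pi$ acts through $\phi=\sigma^\top\pi$, so a *wealth process* is a process

$$x(t)=x_0+\int_0^t\phi^\top dW^Q,\qquad \phi(t)\in H(t),\quad \int_0^T|\phi|^2dt<\infty\ \text{ a.s.}$$

Let $\mathcal X(x_0)$ be the set of terminal values of nonnegative wealth processes starting from $x_0$. These processes are $Q$-supermartingales, so $E[\rho X]\le x_0$ on $\mathcal X(x_0)$. The numéraire portfolio has terminal value $N:=1/\rho\in\mathcal X(1)$.

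A claim $X\in L^1(Q)$ is *attainable* if $E_Q[X|\mathcal F_t]$ is a wealth process. Its *price* is $E[\rho X]$.

The attainable claims form a closed subspace of $L^1(Q)$. Indeed, every $Q$-martingale is a constant plus an integral against $W^Q$. Convergence of terminal values in $L^1(Q)$ implies uniform convergence of these martingales in probability, and hence convergence of the integrands in $L^2[0,T]$ in probability. The limiting integrand therefore stays in $H$.

### 2.2 Complete submarkets

A $\sigma$-field $\mathcal G\subset\mathcal F_T$ is a *complete submarket* if every bounded $\mathcal G$-measurable claim is attainable. By closedness, every $\mathcal G$-measurable claim in $L^1(Q)$ is then attainable. The market is weak complete precisely when $\sigma(\rho)$ is a complete submarket.

Examples are plentiful. If $\phi\in H$ and $\int_0^T|\phi|^2dt=1$ a.s., then $\int_0^T\phi^\top dW^Q$ generates one: options on it are hedged by the heat equation, run with the clock $\int|\phi|^2dt$. The product of two such variables, however, is attainable only if $\int_0^T\phi_1^\top\phi_2\,dt$ is. Thus complete submarkets cannot in general be merged, and we shall compare them by the prices at which they supply laws.

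## 3 Solution

### 3.1 Goal-reaching model

The goal-reaching model (Browne 1999), with the goal normalised to $1$ and endowment $x\in(0,1)$, is

$$\text{Max }\ P(X\ge1)\quad\text{subject to}\quad X\in\mathcal X(x).\tag{1}$$

Following Föllmer and Leukert (1999), we relax it to

$$v(x):=\sup_{\xi\in\mathcal K(x)}E\xi,\qquad \mathcal K(x):=\{\xi\text{ attainable}:\ 0\le\xi\le1,\ E[\rho\xi]=x\},\quad x\in[0,1].\tag{2}$$

If $X\in\mathcal X(x)$, stopping its wealth process at level $1$ produces $\xi\in\mathcal K(x)$ with $\xi\ge\min(X,1)$. Hence

$$P(X\ge1)\le E\min(X,1)\le v(x),\qquad X\in\mathcal X(x).\tag{3}$$

**Lemma 1** *Problem (2) has a unique solution $\xi^x$, and $\xi^x\in\{0,1\}$ a.s.*

*Proof* The set $\mathcal K(x)$ is nonempty, convex, bounded and closed in $L^2(P)$, so a solution $\xi$ exists. Let $x(\cdot)$ be its wealth process and $\phi$ its integrand. The drift of $x(t)^2$ is at least $\frac12|\phi|^2-2|\theta|^2$. By localisation, $E\int_0^T|\phi|^2dt<\infty$.

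Suppose that $q:=P(\delta<\xi<1-\delta)>0$ for some $\delta>0$. Put $D_t:=\{\delta<x(t)<1-\delta\}$ and $s:=T-t$. Then $\liminf_{t\uparrow T}P(D_t)\ge q$, and

$$E[(\xi-x(t))\mathbf 1_{D_t}]\le\sqrt s\,(E\Theta^2)^{1/2}\Big(E\int_t^T|\phi|^2du\Big)^{1/2}=o(\sqrt s).\tag{4}$$

Let $e:=\theta/|\theta|$, with $e:=0$ where $\theta=0$. On $D_t$, replace $\phi$ after time $t$ by $\delta s^{-1/2}e$. Stop trading at the time $\tau$ when wealth has first moved by $\delta$, or at $\tau=T$ if it never does. The new claim $\xi'$ belongs to $\mathcal K(x)$, equals $\xi$ off $D_t$, and satisfies

$$E[(\xi'-x(t))\mathbf 1_{D_t}]=\delta s^{-1/2}E\Big[\mathbf 1_{D_t}\int_t^\tau|\theta|\,du\Big].\tag{5}$$

By Doob's inequality, with conditional probability at least $3/4$ given $\mathcal F_t$, we have $|\int_t^ue^\top dW|<\sqrt s/2$ for all $u\le t+s/16$. If also $\Theta\sqrt s\le1$, then $\tau\ge t+s/16$. Choose $\eta>0$ such that $P(\inf_{t\le u<T}|\theta(u)|<\eta)\le q/4$ for $t$ near $T$. For $t$ close enough to $T$, (5) is then at least $\delta\eta q\sqrt s/64$. In view of (4), this contradicts the optimality of $\xi$.

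Every solution is therefore an indicator. The average of two solutions is a solution, so they coincide. ∎

The next lemma uses the continuity of wealth, through the familiar coupling device of exchanging two paths when they meet; see, e.g., Hobson (1998).

**Lemma 2** *If $x<y$, then $\xi^x\le\xi^y$ a.s.*

*Proof* Exchange the two wealth processes from the first time in $[0,T]$, if any, at which they are equal. This gives $\xi'\in\mathcal K(x)$ and $\xi''\in\mathcal K(y)$ with $\xi'+\xi''=\xi^x+\xi^y$. Both must be optimal, so $\xi'=\xi^x$ by Lemma 1. Thus $\xi^x=\xi^y$ a.s. on the event that the paths meet. If they do not meet, then $\xi^x<\xi^y$ by continuity. ∎

Define the *break-even endowment*

$$U:=\inf\{x\in(0,1]\cap\mathbb Q:\ \xi^x=1\}.$$

**Theorem 1** *Suppose Assumptions 1 and 2 hold.*

(i) *$U$ is uniform on $(0,1)$ under $Q$. Its distribution function under $P$ is $v$, which is strictly increasing and strictly concave.*

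(ii) *For every $x\in(0,1)$, the unique solution to (1) is $\mathbf 1_{\{U\le x\}}$.*

(iii) *$\sigma(U)$ is a complete submarket. Its pricing kernel $\rho^*:=E[\rho|U]=1/v'(U)$ has no atom, and $Z^*:=1-F_{\rho^*}(\rho^*)$ equals $1-v(U)$.*

*Proof* Lemma 2 gives $\mathbf 1_{\{U<x\}}\le\xi^x\le\mathbf 1_{\{U\le x\}}$ a.s. Hence $Q(U<x)\le x\le Q(U\le x)$ for every $x\in[0,1]$. It follows that $U$ is $Q$-uniform, $\xi^x=\mathbf 1_{\{U\le x\}}$, and $v(x)=P(U\le x)$. As $P\sim Q$, the function $v$ is absolutely continuous and strictly increasing. For $x<y$, the claim $(\xi^x+\xi^y)/2\in\mathcal K((x+y)/2)$ is not an indicator and so is not optimal. This proves strict concavity.

By (3), $\xi^x$ solves (1). If $X$ is another solution, the stopped claim used in (3) solves (2) and equals $\xi^x$. Hence $\{X\ge1\}\subset\{U\le x\}$, and these events have the same probability. So $X\ge\xi^x$, and $E[\rho X]\le x$ forces equality.

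The attainable claims $\mathbf 1_{\{U\le x\}}$ span a dense subspace of $L^1(\sigma(U),Q)$, so $\sigma(U)$ is complete. On $\sigma(U)$ we have $dP/dQ=v'(U)$, where $v'$ is the right derivative. Thus $\rho^*=1/v'(U)$ is a strictly increasing function of $U$, and the rest follows. ∎

### 3.2 The best submarket

A nonnegative claim is a stack of digital options. In $\sigma(U)$ every layer of the stack is bought as cheaply as the whole market allows.

**Theorem 2** *Suppose Assumptions 1 and 2 hold. Let $X\ge0$ be measurable with respect to some complete submarket, and let $G$ be its quantile function. Then $G(Z^*)$ has the law of $X$, and*

$$E[\rho G(Z^*)]=\int_0^1F_{\rho^*}^{-1}(1-z)G(z)\,dz\le E[\rho X].\tag{6}$$

*If $E[\rho X]<\infty$, equality holds only when $X=G(Z^*)$ a.s.*

*Proof* The variable $Z^*$ is $P$-uniform and $\rho^*=F_{\rho^*}^{-1}(1-Z^*)$. This gives the first assertion and the identity in (6).

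For $c\ge0$ put $x_c:=Q(X>c)$. Completeness gives $\mathbf 1_{\{X>c\}}\in\mathcal K(x_c)$, so $P(X>c)\le v(x_c)$. On the other hand, $\{G(Z^*)>c\}=\{U\le v^{-1}(P(X>c))\}$ a.s. Therefore

$$Q(G(Z^*)>c)=v^{-1}(P(X>c))\le Q(X>c).$$

By Lemma 1, equality requires the two events to coincide a.s. Integration over $c$ proves (6). If (6) is a finite equality, the events coincide for almost every $c$, whence $X=G(Z^*)$. ∎

Consequently, a nonnegative law can be bought for at most $x_0$ in some complete submarket if and only if

$$\int_0^1F_{\rho^*}^{-1}(1-z)G(z)\,dz\le x_0.$$

A law-invariant agent who may choose both the submarket and the claim thus faces the model of He and Zhou (2011) with $\rho$ replaced by $\rho^*$. This holds whether or not her preferences are concave. The absence of atoms, which that model assumes, is automatic for $\rho^*$.

There is also a dual description. Let $\mathcal P$ be the set of all pricing kernels, that is, densities of equivalent local martingale measures.

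**Proposition 1** *For every $\alpha\in[0,1]$,*

$$\int_0^\alpha F_{\rho^*}^{-1}(z)\,dz=\sup_{\tilde\rho\in\mathcal P}\int_0^\alpha F_{\tilde\rho}^{-1}(z)\,dz.$$

*Hence the law of $\rho^*$ is the greatest lower bound of the laws of the pricing kernels in the convex order.*

*Proof* The left side is $v^{-1}(\alpha)$. Let $\mathcal T:=\{\xi:0\le\xi\le1,\ E\xi=\alpha\}$. For $\xi\in\mathcal T$ and $x:=\sup_{\mathcal P}E[\tilde\rho\xi]$, the superhedging theorem (Kramkov 1996) provides $X\in\mathcal X(x)$ with $X\ge\xi$. By (3), $x\ge v^{-1}(\alpha)$. Equality holds for $\xi=\mathbf 1_{\{U\le v^{-1}(\alpha)\}}$, whose wealth process is bounded. So $v^{-1}(\alpha)=\min_{\mathcal T}\sup_{\mathcal P}E[\tilde\rho\xi]$.

Both sets are convex and $\mathcal T$ is weak\* compact, so the minimax theorem allows us to interchange the two operations. The Neyman–Pearson lemma gives $\min_{\mathcal T}E[\tilde\rho\xi]=\int_0^\alpha F_{\tilde\rho}^{-1}(z)dz$. Finally, among laws with mean one, being smaller in the convex order means having larger values of all these integrals. ∎

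## 4 The Price of Completeness

For $\gamma>0$ and $p:=1-\gamma$, the certainty equivalent of $X\ge0$ is $C_\gamma(X):=(EX^p)^{1/p}$, with $C_1(X):=\exp E\log X$. When the numerator below is finite, define the *price of completeness*

$$\Pi_\gamma:=\frac{\sup\{C_\gamma(X):X\in\mathcal X(1)\}}{\sup\{C_\gamma(X):X\ge0\text{ is }\sigma(U)\text{-measurable},\ E[\rho X]\le1\}}.$$

By Theorem 2, no other complete submarket has a larger denominator. By homogeneity, $\Pi_\gamma$ is the factor by which the endowment must be raised to make up for the restriction. Put

$$K:=E\log N=\tfrac12E\int_0^T|\theta|^2dt\in(0,\infty),\qquad L:=-\log U.$$

**Theorem 3** *Suppose Assumptions 1 and 2 hold.*

(i) *$1\le\Pi_1\le1+K$.*

(ii) *$\Pi_1=1$ if and only if the market is weak complete, and then $\rho^*=\rho$.*

(iii) *For every $K_0>0$ there is a sequence of markets satisfying the two assumptions along which $K\to K_0$ and $\Pi_1\to1+K_0$.*

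*Proof* By Jensen's inequality the two suprema in $\Pi_1$ are attained by $N$ and $1/\rho^*$. So $\log\Pi_1=K-K^*$, where $K^*:=-E\log\rho^*\ge0$. Since $E[\rho/\rho^*]=1$, we have $K^*\le K$, with equality only if $\rho^*=\rho$. In that case $\sigma(\rho)$ is complete. Conversely, if $\sigma(\rho)$ is complete, Theorem 2 applied to $X=N$ gives $K^*\ge K$. This proves (ii) and the lower bound in (i).

Applying (3) to $e^{-l}N$, we get

$$EL=\int_0^\infty v(e^{-l})\,dl\ge E\int_0^\infty\min(e^{-l}N,1)\,dl\ge1+K.$$

The last step holds because the inner integral is $1+\log N$ if $N\ge1$, and is $N\ge1+\log N$ otherwise. For $\beta\in(0,1)$ the claim $\beta U^{\beta-1}$ has price $1$. Hence $K^*\ge\log\beta+(1-\beta)(1+K)$, and $\beta=1/(1+K)$ yields (i).

For (iii), take $T=2$, $n=2$, $m=1$, and $\beta:=1/(1+K_0)$. Let $S_0\in(0,1]$ be a function of $W^2(1)$ with $P(S_0\le s)=(1-\beta)s^\beta$ for $s<1$. Then $E\log(1/S_0)=K_0$. For small $\delta,\varepsilon>0$, let $S$ be $S_0$ truncated to $[\delta,1-\delta]$. With $\Phi$ the standard normal distribution function, put

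$$F(y):=\varepsilon+\frac{1-\varepsilon}{S}\,\Phi\Big(\frac{y+\sqrt{1+\varepsilon^2}\,\Phi^{-1}(S)}{\varepsilon}\Big),\qquad g(t,y):=\int F(y+\sqrt{2-t}\,z)\,d\Phi(z).$$

Then $g(1,0)=1$, and $\partial_y\log g$ is continuous, positive, bounded and Lipschitz in $y$ on $[1,2]\times\mathbb R$. Solve $dY=\partial_y\log g(t,Y)\,dt+dW^1$ with $Y(1)=0$. Let $\sigma$ and $B$ vanish on $[0,1]$, and take $\sigma=(1,0)$ and $B(t)=\partial_y\log g(t,Y(t))$ afterwards. Both assumptions hold, and Itô's formula gives $N=F(Y(2))$.

Under $Q$, the variable $V:=\Phi(-Y(2))$ is uniform and independent of $\mathcal F_1$, and $\mathbf 1_{\{V\le x\}}$ is attainable. Write $N=f_S(V)$, where $f_S$ is decreasing. Every $\xi\in\mathcal K(x)$ has $E_Q[\xi|\mathcal F_1]=x$, so

$$E[\xi-\mathbf 1_{\{V\le x\}}]=E_Q\big[(f_S(V)-f_S(x))(\xi-\mathbf 1_{\{V\le x\}})\big]\le0.$$

Thus $U=V$. Since $f_S$ is the conditional $P$-density of $U$ given $S$, the quantity $\log\Pi_1=E\log(f_S(U)/v'(U))$ is the mutual information of $S$ and $U$.

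As $\varepsilon\downarrow0$, $f_S\to S^{-1}\mathbf 1_{(0,S)}$ boundedly and a.e. Let $\delta\downarrow0$, with $\varepsilon\downarrow0$ fast enough. Then $K=E\int_0^1f_S\log f_S\to K_0$, and $(S,U)$ converges in law to $(S_0,S_0V')$ with $V'$ uniform and independent of $S_0$. The Laplace transform of $-\log(S_0V')$ is

$$\Big(\beta+\frac{(1-\beta)\beta}{\beta+u}\Big)\frac1{1+u}=\frac\beta{\beta+u}.$$

So this variable is exponential with mean $1+K_0$, whereas given $S_0$ it is a shifted exponential with unit scale. The limiting mutual information is the difference of their entropies, $\log(1+K_0)$. Mutual information is lower semicontinuous under convergence in law, and (iii) follows from (i). ∎

The function $\beta u^{\beta-1}$ is a standard calibrator of p-values (Vovk and Wang 2021). An entropy inequality of the same shape as (i), in the setting of channel simulation, is Lemma IV.1 of Goc and Flamich (2024).

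Part (ii) clarifies Proposition 1. If some $\tilde\rho\in\mathcal P$ has the law of $\rho^*$, then $E[\tilde\rho N]\le1$ gives $K\le K^*$, so the market is weak complete. The infimum in Proposition 1 is thus always realised by a submarket, although in general no pricing kernel of the whole market realises it.

## 5 Long Horizons

### 5.1 A power law

We now let the horizon vary, so that $U$ and $\Pi_\gamma$ depend on $T$. Suppose $C_\gamma$ has a strictly positive maximiser $\hat X$ over $\mathcal X(1)$, with finite value. Introduce the myopic probability (see Guasoni and Robertson 2012)

$$d\hat P:=\frac{\hat X^p}{E\hat X^p}\,dP,$$

with expectation $\hat E$, norms $\|\cdot\|_k$ and Brownian motion $\hat W=W-\int\eta\,dt$. For $\gamma=1$ we have $\hat P=P$.

Perturbing $\hat X$ towards $X\in\mathcal X(1)$ and using Fatou's lemma gives $\hat E[X/\hat X]\le1$. Let $\hat N$ be the wealth process starting from $1$ with $\phi=\hat N\hat\theta$, where $\hat\theta$ is the projection of $\theta+\eta$ on $H$. By Itô's formula, the wealth processes divided by $\hat N$ are exactly the processes $x_0+\int\psi^\top d\hat W$ with $\psi\in H$. Thus both $\hat X/\hat N(T)$ and its reciprocal have $\hat P$-mean at most one, which forces $\hat X=\hat N(T)$. It follows that

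$$\hat X\,\mathcal E\Big(\int\psi^\top d\hat W\Big)(T)\in\mathcal X(1)\qquad\text{if }\psi\in H,\tag{7}$$

$$\hat E\Big[\frac X{\hat X}\,\mathcal E\Big(\int\psi^\top d\hat W\Big)(T)\Big]\le x_0\qquad\text{if }X\in\mathcal X(x_0),\ \psi\perp H.\tag{8}$$

**Assumption 3** *For every $T\ge2$, Assumptions 1 and 2 hold, a maximiser $\hat X$ as above exists, and*

$$\log\hat X=m_T+M(T)+R,\qquad M=M_1+M_2,\quad M_i=\int\zeta_i^\top d\hat W,$$

*where $m_T$ is a number, $\zeta_1\in H$ and $\zeta_2\perp H$. There are $a,b\ge0$ with $a+b>0$, and constants $c_k$, all independent of $T$, such that for every $k\ge1$ and $0\le t\le t+l\le T$,*

$$\|R\|_k+\|\zeta_1(t)\|_k+\|\zeta_2(t)\|_k\le c_k,$$

$$\Big\|\int_t^{t+l}(|\zeta_1|^2-a)du\Big\|_k+\Big\|\int_t^{t+l}(|\zeta_2|^2-b)du\Big\|_k\le c_k\sqrt l.$$

This is the usual martingale decomposition of an additive functional of a mean-reverting factor. News about terminal log-wealth arrives at variance rate $a$ through traded risks and at rate $b$ through untraded ones. Although $\hat X$ is itself a terminal wealth, $b$ can be positive, because untraded shocks change future expected returns.

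**Theorem 4** *Under Assumption 3,*

$$\lim_{T\to\infty}\frac{\log\Pi_\gamma}{\log T}=\frac{\gamma b}{2(a+\gamma b)}.$$

### 5.2 Proof of the power law

For each target $s$ we tilt $M$ towards $M(T)=s$. The hedgeable part of the tilt is a goal-reaching strategy, by (7). The unhedgeable part bounds the prices of claims, by (8). We use the bridge drift known from insider trading (Pikovsky and Karatzas 1996), with weights suggested by the power transformation of Zariphopoulou (2001).

Until the last paragraph of this subsection, $\gamma\ne1$ is a *free* positive parameter and $p=1-\gamma$. We use only (7), (8) and the bounds in Assumption 3, and not the optimality of $\hat X$ for this $\gamma$.

Fix $\varepsilon\in(0,1/8)$. Put $\gamma_1:=1$, $\gamma_2:=\gamma$, $D:=a+\gamma b$, and

$$\tau(t):=T-t+T^{8\varepsilon},\qquad h(t,s):=\frac{s-M(t)}{D\tau(t)},$$

$$\Gamma_i(s):=\gamma_i\int_0^Th(t,s)\,dM_i-\frac{\gamma_i^2}2\int_0^Th(t,s)^2\,d\langle M_i\rangle.$$

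Each $\Gamma_i$ is a quadratic polynomial in $s$ with random coefficients, so $A_i:=\Gamma_i(M(T))$ is well defined. Also set

$$V:=\langle M_1\rangle+\gamma\langle M_2\rangle,\qquad J(t):=\int_0^t\frac{dV-D\,du}{D\tau}.$$

Events $\Omega_T$ are called *overwhelming* if $\hat P(\Omega_T^c)=O(T^{-k})$ for every $k$. Constants $c$ do not depend on $T$. An exponent $O(\varepsilon)$ is bounded, for large $T$, by $\varepsilon$ times a constant depending only on $\gamma,a,b$.

**Lemma 3** *The following hold with overwhelming probability:*

(a) *$|R|\le T^\varepsilon$, $|A_1|\le T^\varepsilon$ and $|M(T)|\le T^{1/2+\varepsilon}$;*

(b) *$|\Gamma_i(s)-A_i|\le1$ for $i=1,2$, whenever $|s-M(T)|\le3T^\varepsilon$;*

(c) $\displaystyle\Big|A_1+\frac{A_2}\gamma-\frac{a+b}{2D}\log\frac{\tau(0)}{\tau(T)}-\frac{M(T)^2}{2D\tau(0)}\Big|\le1$;

(d) *$\sup_t|J(t)|\le1$.*

*Proof* We bound the relevant quantities in every $L^k(\hat P)$, and Markov's inequality then gives the assertions. Put $\hat h(t):=h(t,M(T))$ and $I_i:=\int dM_i/(D\tau)$. The Burkholder and Minkowski inequalities give

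$$\|M(u)-M(t)\|_k\le c|u-t|^{1/2},\qquad\|\hat h(t)\|_k+\|I_i(t)\|_k\le c\,\tau(t)^{-1/2}.$$

Integration by parts yields

$$A_1=\int_0^TI_1\,dM+\int_0^T\Big(\frac1{D\tau}-\frac{\hat h^2}2\Big)d\langle M_1\rangle,$$

which has norm $O(\log T)$. This proves (a). Next,

$$\Gamma_i'(M(T))=\gamma_iI_i(T)-\gamma_i^2\int_0^T\frac{\hat h\,d\langle M_i\rangle}{D\tau},\qquad\Gamma_i''=-\gamma_i^2\int_0^T\frac{d\langle M_i\rangle}{D^2\tau^2}$$

have norms $O(T^{-4\varepsilon})$ and $O(T^{-8\varepsilon})$ respectively. This proves (b).

Apply Itô's formula to $(s-M)^2/(2D\tau)$ for fixed $s$, and then put $s=M(T)$ in the resulting polynomial identity. The expression inside the modulus in (c) becomes

$$\int_0^T\frac{d\langle M\rangle-(a+b)\,dt}{2D\tau}-\frac12\int_0^T\hat h^2\,(dV-D\,dt).$$

Divide $[0,T]$ into equal intervals of length $l\in[T^{4\varepsilon}/2,T^{4\varepsilon}]$. On such an interval $[t,t+l]$, both $j=1/\tau$ and $j=\hat h^2$ satisfy $\|j(t)\|_k\le c/\tau(t)$ and $\|j(u)-j(t)\|_k\le c\,l^{1/2}\tau(t)^{-3/2}$. By Hölder's inequality and Assumption 3,

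$$\Big\|\int_t^{t+l}j\,(|\zeta_1|^2-a)\,du\Big\|_k\le c\Big(\frac{l^{1/2}}{\tau(t)}+\frac{l^{3/2}}{\tau(t)^{3/2}}\Big),$$

and likewise for $\zeta_2$ and $b$. These bounds sum to $O(T^{-2\varepsilon}\log T)$. This proves (c), and bounds the maximum of $|J|$ over the grid points in the same way. On each interval the oscillation of $J$ has norm $O(T^{-4\varepsilon})$, so a union bound completes (d). ∎

**Lemma 4** *Let $\Omega_T$ be any overwhelming events on which (a)–(d) hold. Then*

$$\hat E[e^{pA_1};\Omega_T]=T^{pa/(2D)+O(\varepsilon)},\qquad\hat E[e^{-pA_2/\gamma};\Omega_T]=T^{-pb/(2D)+O(\varepsilon)}.$$

*Proof* We have

$$pA_1=(A_1+A_2)-\gamma\Big(A_1+\frac{A_2}\gamma\Big),\qquad-\frac{pA_2}\gamma=(A_1+A_2)-\Big(A_1+\frac{A_2}\gamma\Big).$$

Moreover $D-\gamma(a+b)=pa$ and $D-(a+b)=-pb$. By (c), it therefore suffices to prove

$$\hat E[e^{A_1+A_2};\Omega_T]\le cT^{1/2+\varepsilon},\qquad\hat E\big[e^{A_1+A_2};\Omega_T,\,|M(T)|\le2\sqrt T\big]\ge c^{-1}T^{1/2-4\varepsilon}.\tag{9}$$

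Put $\Gamma:=\Gamma_1+\Gamma_2$. As $M_1$ and $M_2$ are orthogonal, $\hat Ee^{\Gamma(s)}\le1$ for each fixed $s$. By (a) and (b), on $\Omega_T$ we have $e^{A_1+A_2}\le e^2\sum_se^{\Gamma(s)}$, the sum being over integers $|s|\le T^{1/2+\varepsilon}+1$. The upper bound follows.

For the lower bound, fix $|s|\le\sqrt T$. All estimates will be uniform in $s$. Write $h(t):=h(t,s)$, and let $\Psi(t)$ be $\Gamma(s)$ with the integrals taken over $[0,t]$. Let $\kappa$ be the first time at which $|J|=2$ or $\int_0^th^2dV=(\log T)^2$, with $\kappa:=T$ if there is none. By Novikov's condition, $dP^s:=e^{\Psi(\kappa)}d\hat P$ is a probability. Under it the processes $\tilde M_i:=M_i-\gamma_i\int h\,d\langle M_i\rangle$ are local martingales up to $\kappa$, and direct differentiation gives

$$d(e^Jh)=-\frac{e^J}{D\tau}\,d(\tilde M_1+\tilde M_2).\tag{10}$$

Cut $[0,T]$ at the times where $\tau/\tau(T)$ is a power of $2$. There are $O(\log T)$ pieces, and on the part of each piece before $\kappa$ we have $\int dV/\tau\le D(4+\log2)$. Hence $\int_0^{t\wedge\kappa}dV/\tau^2\le c/\tau(t)$. Since $h(0)^2\le c/\tau(0)$, Doob's inequality in (10) gives

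$$E^s\sup_{u\le t\wedge\kappa}h(u)^2\le c/\tau(t).\tag{11}$$

Summing over the pieces, we obtain $E^s\int_0^\kappa h^2dV\le c\log T$, and consequently $E^s|\Psi(\kappa)|\le c\log T$. For every $k$,

$$P^s(\Omega_T^c)\le P^s(\Psi(\kappa)>k\log T)+T^k\hat P(\Omega_T^c)\le c/k+o(1),$$

with $c$ independent of $k$. By (d) and Markov's inequality, $P^s(\Omega_T,\kappa<T)\le c/\log T$. Thus $P^s(\Omega_T,\kappa=T)\to1$.

On $\{\kappa=T\}$ we have

$$s-M(T)=D\tau(T)h(T),\qquad\Gamma'(s)=\sum_i\gamma_i\int_0^\kappa\frac{d\tilde M_i}{D\tau},\qquad|\Gamma''|\le\frac c{\tau(T)}.$$

On this event the first two quantities have second moments under $P^s$ at most $c\tau(T)$ and $c/\tau(T)$ respectively. By Chebyshev's inequality and Taylor's formula, there is $c_0$ such that, for large $T$, the event

$$\Omega_T\cap\{\kappa=T,\ |M(T)-s|\le c_0T^{4\varepsilon},\ A_1+A_2\ge\Gamma(s)-c_0\}$$

has $P^s$-probability at least $1/2$. Therefore

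$$\hat E\big[e^{A_1+A_2};\Omega_T,\,|M(T)-s|\le c_0T^{4\varepsilon}\big]\ge e^{-c_0}/2.$$

Summing over the multiples $s$ of $3c_0T^{4\varepsilon}$ in $[-\sqrt T,\sqrt T]$ completes (9). ∎

*Proof of Theorem 4* Write $[Y]_p:=(\hat EY^p)^{1/p}$, and let $\Omega_T$ be the event on which (a)–(d) hold.

*Step 1: an upper bound for claims on $U$.* For each $T$ let $X\ge0$ be any $\sigma(U)$-measurable claim with price at most $1$. Put $Y:=X/\hat X$, so that $\hat EY\le1$. We show that

$$[Y]_p\le T^{-\gamma b/(2D)+O(\varepsilon)}.\tag{12}$$

Let $S:=\lfloor\log X-m_T\rfloor$ on $\{X>0\}$. By completeness, each slice $X\mathbf 1_{\{S=s\}}$ is attainable. We may therefore apply (8) with a *different* $\psi$ on each slice:

$$\sum_{s\in\mathbb Z}\hat E\big[Ye^{\Gamma_2(s)};S=s\big]\le\sum_{s\in\mathbb Z}E[\rho X;S=s]\le1.$$

On $\Omega_T':=\Omega_T\cap\{|\log Y|\le T^\varepsilon\}$ we have $|S-M(T)|\le3T^\varepsilon$. By (b), $\hat E[Ye^{A_2};\Omega_T']\le e$.

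If $p>0$, Hölder's inequality gives

$$\hat EY^p\le e^p\,\hat E[e^{-pA_2/\gamma};\Omega_T]^\gamma+e^{-pT^\varepsilon}+\hat P\big(\Omega_T^c\cup\{Y>e^{T^\varepsilon}\}\big)^\gamma.$$

The last two terms decay faster than any power, and Lemma 4 yields (12).

If $p<0$, we need only consider horizons with $[Y]_p\ge1/T$, because $\gamma b/(2D)\le1/2$. For these, $\hat P(Y<e^{-T^\varepsilon})\le T^{-p}e^{pT^\varepsilon}$, so $\Omega_T'$ is overwhelming. Hölder's inequality with weights $-p/\gamma$ and $1/\gamma$ gives

$$\hat E[e^{-pA_2/\gamma};\Omega_T']\le e^{-p/\gamma}(\hat EY^p)^{1/\gamma}.$$

Lemma 4, applied to $\Omega_T'$, again yields (12).

*Step 2: a claim on $U$ that matches the bound.* By (7),

$$X^l:=\tfrac12\hat X\big(1+e^{\Gamma_1(l-m_T)}\big)\in\mathcal X(1)\qquad\text{for every }l\in\mathbb R.$$

Define $L':=\log\hat X-2+(A_1)_+\mathbf 1_{\Omega_T}$. We claim that $L'\ge l$ implies $X^l\ge e^l$ when $T$ is large. This is clear if $l\le\log\hat X-2$. Otherwise $\Omega_T$ occurs, $A_1>0$, and $|l-m_T-M(T)|\le3T^\varepsilon$ by (a). Then (b) gives $X^l\ge\frac12\hat Xe^{A_1-1}\ge e^{L'}$.

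By (3), $P(L'\ge l)\le v(e^{-l})=P(L\ge l)$ for $l>0$. As $L>0$, it follows that $L$ dominates $L'$ in the first order under $P$.

Let $w:=T^{1/2+\varepsilon}$ and

$$f(l):=\frac{w\,e^l}{\pi\,(w^2+(l-m_T)^2)}.$$

This function is increasing, since $w\ge1$. Under $Q$ the variable $L$ is standard exponential, so $f(L)$ has price at most $1$. Put $Y':=f(L')/\hat X$. On $\Omega_T$ we have $|L'-m_T|\le2w$ for large $T$, and hence $Y'\ge e^{A_1}/(cw)$. All moments of $1/Y'$ grow at most polynomially in $T$, so the contribution of $\Omega_T^c$ to $\hat E(Y')^p$ decays faster than any power when $p<0$. For either sign of $p$, Lemma 4 gives

$$[Y']_p\ge T^{a/(2D)-1/2+O(\varepsilon)}=T^{-\gamma b/(2D)+O(\varepsilon)}.\tag{13}$$

*Step 3: conclusion.* If the agent's risk aversion differs from $1$, take $\gamma$ equal to it. Then $C_\gamma(X)/C_\gamma(\hat X)=[X/\hat X]_p$ for every $X\ge0$, and $C_\gamma(f(L))\ge C_\gamma(f(L'))$. Combine (12) and (13) and let $\varepsilon\downarrow0$. For the logarithmic agent, $C_1(X)/C_1(\hat X)$ lies between $[X/\hat X]_{-\delta}$ and $[X/\hat X]_\delta$ for $\delta\in(0,1)$. Apply (12) with $p=\delta$ and (13) with $p=-\delta$, and let first $\varepsilon$ and then $\delta$ tend to zero. ∎

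### 5.3 Heston's model

**Example 1** Let $m=1$, $n=2$, $\sigma=(\sqrt y,0)$ and $B=\lambda y$, where

$$dy=\alpha(\bar y-y)\,dt+\nu\sqrt y\,\big(\varrho\,dW^1+\bar\varrho\,dW^2\big),\qquad\bar\varrho:=\sqrt{1-\varrho^2}.$$

Assume $\alpha,\bar y,\nu,y(0)>0$, $2\alpha\bar y\ge\nu^2$, $|\varrho|<1$, $\lambda\ne0$ and $\gamma\ge1$. Then $y$ is positive and $\theta=(\lambda\sqrt y,0)$ satisfies Assumption 2. Since $y(t)$ has an exponential moment uniformly in $t$, Novikov's condition on short intervals shows that $\mathcal E(\int\psi^\top dW)$ is a martingale whenever $|\psi|^2\le cy$. In particular Assumption 1 holds.

We recall the optimal portfolio (cf. Kraft 2005). Let $\beta(\cdot)$ solve

$$-\beta'=F(\beta):=\frac p{2\gamma}(\lambda+\varrho\nu\beta)^2-\alpha\beta+\frac{\nu^2}2\beta^2,\qquad\beta(T)=0.$$

Let $x(\cdot)$ start from $1$ and hold the fraction $u(t):=(\lambda+\varrho\nu\beta(t))/\gamma$ in the stock. By Itô's formula, $x(t)^p\exp(\beta(t)y(t)+\alpha\bar y\int_t^T\beta)$ is a martingale with volatility $\eta=\sqrt y\,(pu+\varrho\nu\beta,\ \bar\varrho\nu\beta)$. Take its normalised terminal value as $d\hat P/dP$. The first coordinate of $\theta+\eta$ is $u\sqrt y$, so $x=\hat N$. Jensen's inequality then shows that $\hat X=x(T)$ is optimal.

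The quadratic $F$ is convex and $F(0)\le0$. Its smaller root $\beta_\infty\le0$ is simple, and $\beta(t)-\beta_\infty$ decays exponentially in $T-t$. Put $u_\infty:=(\lambda+\varrho\nu\beta_\infty)/\gamma$ and $\hat\alpha:=-F'(\beta_\infty)>0$. Note that $u_\infty\ne0$, since otherwise $F(\beta_\infty)=0$ would force $\beta_\infty=0$ and then $\lambda=0$. Under $\hat P$,

$$dy=\big(\alpha\bar y+F'(\beta(t))\,y\big)dt+\nu\sqrt y\,\big(\varrho\,d\hat W^1+\bar\varrho\,d\hat W^2\big).$$

The linear equations for the moments of $y$ show, by induction, that each moment is bounded uniformly in $t$ and $T$. Therefore, up to remainders bounded in every $L^k(\hat P)$,

$$\hat\alpha\int_t^{t+l}y\,ds=\alpha\bar y\,l+\nu\int_t^{t+l}\sqrt y\,\big(\varrho\,d\hat W^1+\bar\varrho\,d\hat W^2\big),\qquad\log\hat X=u_\infty\int_0^T\sqrt y\,d\hat W^1+\frac{u_\infty^2}2\int_0^Ty\,ds.$$

The first relation gives $\|\int_t^{t+l}(y-\alpha\bar y/\hat\alpha)ds\|_k\le c\sqrt l$ for $l\ge1$, and this bound is immediate for $l<1$. Substituting the first relation in the second verifies Assumption 3 with

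$$\zeta_1=u_\infty\sqrt y\,(1+\chi\varrho,\,0),\qquad\zeta_2=u_\infty\sqrt y\,(0,\,\chi\bar\varrho),\qquad\chi:=\frac{u_\infty\nu}{2\hat\alpha}.$$

Theorem 4 now yields

$$\lim_{T\to\infty}\frac{\log\Pi_\gamma}{\log T}=\frac12\cdot\frac{\gamma\chi^2(1-\varrho^2)}{(1+\chi\varrho)^2+\gamma\chi^2(1-\varrho^2)}>0.$$

For the logarithmic agent, $\chi=\lambda\nu/(2\alpha)$. With $\lambda=4$, $\nu=0.25$, $\alpha=5$ and $\varrho=-0.4$, the exponent is about $0.0045$. The price of completeness is then unbounded in the horizon, but its asymptotic growth is very slow.

## 6 Conclusions

Under Assumptions 1 and 2, an incomplete market with a stochastic opportunity set has a canonical quantile model. Its uniform variable is supplied by the goal-reaching problem, and it agrees with the one supplied by the minimal pricing kernel exactly when the market is weak complete. The model describes the best that a law-invariant agent can do with nonnegative claims in any complete submarket. A goal-reaching agent loses nothing in it, a logarithmic agent loses at most the factor $1+K$, and under Assumption 3 a power utility agent loses an explicit power of the horizon.

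The construction relies on continuous wealth paths. We have not treated jumps, portfolio constraints or stochastic interest rates. Theorem 4 determines only the exponent, and whether $\Pi_\gamma$ divided by the corresponding power of $T$ converges remains open.
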